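# Sufficient variable selection with censored response is generically as easy as linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model-free screening usually assume that the screening index can see every relevant covariate, and computational lower bounds indicate that fast procedures need some such assumption in the worst case. We show that, for every link, the hard cases are exceptional. Let a censored response depend on $d$ linear indices through an arbitrary measurable link, and let the covariates be sub-Gaussian with an arbitrarily small normal component. For almost every intercept and basis of the indices, $d$ rounds of a marginal iteration span the whole central subspace. One pass over the data then selects exactly the relevant covariates when their coefficients exceed a multiple of $(\log p/n)^{1/2}$, and this order is optimal. No linearity, constant variance, coverage or marginal signal condition is imposed. The procedure uses the score function of the covariates, or an estimate of it. For normal covariates with unknown mean and covariance, we obtain the same conclusion without the score in $O(np\log n)$ operations.

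*Key Words:* Coverage condition; Iterative screening; Smoothed analysis; Sufficient dimension reduction; Ultrahigh dimensional covariates.

## 1. Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X=(x_1,\ldots,x_p)^\top$ a vector of covariates. We observe $n$ independent copies of $(X,T^o,\delta)$, where $T^o=\min(T,C)$, $\delta=I(T\le C)$, and $p$ may be much larger than $n$. Sufficient variable selection (Yin and Hilafu, 2015) asks for the smallest set $\mathcal A$ such that
$$(T,C)\perp\!\!\!\perp X\mid X_{\mathcal A},$$
with no model for the form of the dependence. Screening asks for a small superset of $\mathcal A$. We write $s=|\mathcal A|$.

Xu, Yu and Shao (2018) based a screening index on directional regression (Li and Wang, 2007). Their population theory uses linearity, constant variance and coverage conditions, and their sure screening theorem assumes that every relevant covariate has a large marginal index. They also proposed an iteration to recover missed covariates. Their argument for it treats the case in which all other relevant covariates have already been selected. Assumptions of this kind run through the literature (Fan and Lv, 2008; He, Wang and Hong, 2013; Chen, Peng and Zhou, 2026). More primitive conditions are known for monotone single-index hazards (Gorst-Rasmussen and Scheike, 2013). Sparse sliced inverse regression attains optimal rates if the first inverse moments cover the central subspace (Lin, Zhao and Liu, 2019; Tan, Shi and Yu, 2020).

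Behind this work is the question whether a fast procedure can handle an arbitrary link with the sample size needed in linear regression, which is of order $s\log p$ for coefficients of comparable size. In the worst case the evidence is negative. Statistical query bounds require about $s^2$ observations for even links and higher powers of $s$ for other links (Wang, Yang and Wang, 2019; Chen et al., 2025). For multiple indices, Damian, Lee and Bruna (2025) measure the difficulty by a leap exponent, and show that it is at most two for broad classes of links. Zhang et al. (2025) assume a second-moment matrix of full rank. Exponent two is enough when $n$ is of order $p$, but it is compatible with the $s^2$ barrier in ultrahigh dimension.

The closest work is that of Cornacchia, Mikulincer and Mossel (2025), which follows the smoothed analysis of Kalai, Samorodnitsky and Teng (2009). They show that a random shift of the covariates makes Gaussian single-index models and Boolean juntas easy to learn, and they leave general multi-index models open (their Section 2.3). Any *fixed* relevant direction is visible after almost every perturbation. The difficulty is that the direction a procedure misses may move with the perturbation. Section 5 shows that this happens if only the intercept is perturbed.

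We give a positive answer for every link and almost every affine parametrization of its indices. The index we use iterates a first and a second inverse moment. For normal covariates it is a sliced version of the iterative Hessian transformation of Cook and Li (2002); see also Cook, Li and Chiaromonte (2007). For other covariates it uses the score function, as in Stoker (1986) and Babichev and Bach (2018). Such iterates are known to lie in the central subspace. Our main theorem, in Section 2, is that they generically span it. Section 3 deduces exact selection at the optimal signal strength, and Section 4 treats normal covariates with unknown covariance. Section 5 gives examples, and the proofs are in the Appendix.

## 2. Iterated Directional Regression Index

Let $\{P_z:z\in\mathbb R^d\}$ be any measurable family of distributions, called the link. We assume that
$$(T,C)\mid X\sim P_z\quad\text{at}\quad z=\alpha+AB^\top X, \tag{2.1}$$
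where $B$ is $p\times d$ with orthonormal columns and $A$ is invertible. Every multi-index model has this form. We identify $\omega=(\alpha,A)$ with the map $z\mapsto\alpha+Az$. These maps form a group $\Omega$, which is an open subset of $\mathbb R^{d+d^2}$.

Let $\mathcal S$ be the column space of $B$ and $\beta_k$ the Euclidean norm of its $k$th row. Put $\mathcal A=\{k:\beta_k>0\}$ and $\beta_{\min}=\min_{k\in\mathcal A}\beta_k$. None of these depends on $\omega$. Since $\sum_k\beta_k^2=d$,
$$\beta_{\min}\le(d/s)^{1/2}. \tag{2.2}$$

We slice censored and uncensored observations separately (Li, Wang and Chen, 1999). Let $W_1,\ldots,W_H$ be the indicators of the slices of $(T^o,\delta)$, let $p_h=EW_h$, and let $f_h(z)$ be the probability of slice $h$ under $P_z$. For a bounded function $f$, define the linear space
$$V_f=\{v:\ f(\cdot+tv)=f\ \text{almost everywhere, for every }t\in\mathbb R\}.$$
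We impose two conditions.

* **(D1)** $X=X_0+\sigma X_1$, where $\sigma>0$ and $X_1\sim N(0,I_p)$ is independent of $X_0$. Also $EX=0$, and $E\exp\{(e^\top X)^2/K^2\}\le2$ for all unit vectors $e$, where $K\ge2/\sigma$.
* **(D2)** $\bigcap_hV_{f_h}=\{0\}$.

In (D1), $X_0$ may be discrete, skewed or dependent. Condition (D2) only says that no index is redundant, so that $\mathcal S$ is the central subspace of the sliced response. It involves no moments, and the next result shows that it follows from the usual identifiability assumptions. Compare Yin and Li (2011).

**Proposition 2.1.** *Suppose that $z\mapsto P_z$ is not almost everywhere invariant along any nonzero direction. Suppose also that under each $P_z$ the variables $T$ and $C$ are independent and $P_z(T^o>t)>0$ for all $t$. Then, along any nested sequence of slicings generating the Borel sets, (D2) holds for all but finitely many terms.*

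With dependent censoring or bounded follow-up, the results below apply to the central subspace and active set of the observed sliced response, since they use (2.1) only through the $f_h$.

Let $S=S(X)$ be minus the gradient of the log density of $X$. Under (D1), $S=E(X_1\mid X)/\sigma$. Define
$$\gamma_h=E(W_hS),\qquad \Lambda_h=E\{W_h(SX^\top-I_p)\},\qquad \theta_{h,j}=\Lambda_h^{j-1}\gamma_h .$$
For normal covariates $S=\Sigma^{-1}X$, and $\gamma_h,\Lambda_h$ are rescaled versions of the two slice moments used in directional regression.

Let $\Theta$ have columns $\theta_{h,j}$ for $h\le H$ and $j\le d$, and let $\rho=\rho(\omega)$ be its $d$th largest singular value. The iterated index $g_k^\circ$ is the squared norm of the $k$th row of $\Theta$.

**Proposition 2.2.** *Under (D1), $\gamma_h$ and all columns of $\Lambda_h$ lie in $\mathcal S$. Hence $g_k^\circ=0$ for $k\notin\mathcal A$, and $g_k^\circ\ge\rho^2\beta_k^2$ for $k\in\mathcal A$.*

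It remains to know whether $\rho>0$. This is our main result.

**Theorem 2.3.** *Fix any link, any $B$ and any distribution of $X$ satisfying (D1) and (D2). Then $\{\omega:\rho(\omega)=0\}$ is a closed subset of $\Omega$ of Lebesgue measure zero. Outside this set, the vectors $\theta_{h,j}$ with $h\le H$ and $j\le d$ span $\mathcal S$.*

The link is fixed first and need not be continuous. Only the $d+d^2$ numbers in $\omega$ are generic. The theorem holds even for $H=2$, when the first inverse moments supply at most one direction.

For normal covariates, positivity of $\rho$ is the nonvanishing of an analytic function of the mean and covariance of the index $z$. So the conclusion also holds for any fixed intercept and coefficients and almost every mean and covariance of $X$.

For $X\sim N(0,I_p)$, positivity of $\rho$ means that no proper subspace $\mathcal T\subset\mathcal S$ contains all $\gamma_h$ and is preserved by all $\Lambda_h$. Given the slice and the projection of $X$ on $\mathcal T$, the rest of $X$ therefore has a nonzero conditional mean. Thus *every multi-index model has generative leap exponent one at almost every $\omega$*.

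The next theorem is uniform over links and covariate distributions. Let $\phi$ be the standard normal density on $\mathbb R^d$. For $\iota>0$, let $\mathcal F_\iota$ consist of all measurable $(f_1,\ldots,f_H)$ with values in $[0,1]$ such that
$$\sum_h\int\{e^\top\nabla(f_h*\phi)\}^2\phi\ \ge\ \iota\quad\text{for all unit vectors }e .$$
Condition (D2) holds exactly when $(f_1,\ldots,f_H)\in\mathcal F_\iota$ for some $\iota>0$.

**Theorem 2.4.** *Let $\Omega_0\subset\Omega$ be compact. There are $C_*,c_*>0$, depending only on $(d,H,\sigma,K,\iota,\Omega_0)$, such that*
$$\operatorname{Leb}\{\omega\in\Omega_0:\rho(\omega)\le t\}\le C_*t^{c_*}\qquad(t>0)$$
*for all $p$, all $B$, all links with $(f_h)\in\mathcal F_\iota$, and all distributions satisfying (D1).*

These constants come from a compactness argument and are not explicit. Our results therefore concern bounded $d$, with $s$ and $p$ free to grow.

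## 3. Sure Screening and Exact Selection

Let $\bar d\ge d$ be a known bound. We use the following conditions.

* **(C1)** $p\ge3$ and $n\ge\max(\bar d,\log p)$.
* **(C2)** A function $\widehat S$, chosen independently of the sample, satisfies $E\exp\{\widehat S_k(X)^2/K^2\}\le2$ and $E\{\widehat S_k(X)-S_k(X)\}^2\le\varepsilon^2$ for every $k$.

If the distribution of $X$ is known, then $\widehat S=S$ satisfies (C2) with $\varepsilon=0$. Otherwise $\widehat S$ may be fitted on covariate data without follow-up.

Split the sample into $\bar d$ parts of size $\lfloor n/\bar d\rfloor$, and write $\mathbb E_j$ for the average over part $j$. For a threshold $\lambda$, the procedure is as follows.

**Step 1.** For each $h$, compute $\tilde\theta_{h,1}=\mathbb E_1(W_h\widehat S)$. Obtain $\hat\theta_{h,1}$ by setting to zero all entries of absolute value at most $\lambda$.

**Step 2.** For $j=2,\ldots,\bar d$, compute
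$$\tilde\theta_{h,j}=\mathbb E_j\{W_h(\widehat S\,X^\top\hat\theta_{h,j-1}-\hat\theta_{h,j-1})\},$$
and threshold it in the same way to obtain $\hat\theta_{h,j}$.

**Step 3.** Let $\widehat\Theta$ have columns $\hat\theta_{h,j}$, and let $\widehat{\mathcal A}$ be the set of its nonzero rows.

Each round is a marginal screen with working response $W_hX^\top\hat\theta_{h,j-1}$. Given the scores, the total cost is $O(Hnp)$. Let $\widehat P$ be the projection on the leading $d$ left singular vectors of $\widehat\Theta$.

**Theorem 3.1.** *Assume (D1), (C1) and (C2). There are $C_0,C_1$, depending only on $(\sigma,K,H,\bar d)$, such that for $\lambda=C_0\{(\log p/n)^{1/2}+\varepsilon\}$ the following hold with probability at least $1-p^{-1}$.*

*(i) $\widehat{\mathcal A}\subseteq\mathcal A$ and $\rho\,\|\widehat P-BB^\top\|_F\le C_1s^{1/2}\lambda$.*

*(ii) If $\rho\beta_{\min}\ge C_1\lambda$, then $\widehat{\mathcal A}=\mathcal A$.*

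Combining Theorems 2.4 and 3.1 removes $\rho$ from the statement.

**Corollary 3.2.** *Fix $B$, a distribution satisfying (D1), and a link with $(f_h)\in\mathcal F_\iota$. Draw $\omega$ from a density on $\Omega_0$ bounded by $K_0$, and then draw the sample. Under (C1) and (C2),*
$$\Pr(\widehat{\mathcal A}\ne\mathcal A)\le p^{-1}+K_0C_*(C_1\lambda/\beta_{\min})^{c_*}.$$

For example, $\omega$ may be uniform on an arbitrarily small fixed ball around a least favourable value. Suppose that $\beta_{\min}\ge n^{-\kappa}$, $\varepsilon=o(n^{-\kappa})$, $p\to\infty$ and $\log p=o(n^{1-2\kappa})$. Then selection is exact with probability tending to one, uniformly over $\mathcal F_\iota$. When $\beta_{\min}\asymp s^{-1/2}$ and $\varepsilon=0$, it suffices that $n/(s\log p)\to\infty$.

The order $(\log p/n)^{1/2}$ cannot be improved for any regular link, even if only screening is required.

**Proposition 3.3.** *Let $X\sim N(0,I_p)$ with $p-d>p^{1/2}$, and suppose that $\mathrm{KL}(P_z\|P_{z'})\le K_1|z-z'|^2$ for all $z,z'$. Fix $\omega$ and $0<b\le2^{-1/2}$. For any procedure with $|\widehat{\mathcal A}|\le p^{1/2}$, even one that knows the link and observes $(T,C)$, there is a $B$ with $s=d+1$ and $\beta_{\min}=b$ such that*
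$$\Pr(\mathcal A\subseteq\widehat{\mathcal A})\le\frac{2K_1\|A\|^2nb^2+\log2}{\log\{(p-d)/p^{1/2}\}}.$$

## 4. Enhanced Screening with Unknown Covariance

For normal covariates the score involves $\Sigma^{-1}$, which cannot be estimated when $p\gg n$ without further structure. Xu, Yu and Shao (2018) met the same obstacle and dropped the covariance from their index. We avoid it by solving the equations for the iterates directly, using the fact that their solution has only $s$ nonzero rows.

* **(C3)** $X\sim N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are unknown and the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.

Section 2 then applies to $X-\mu$, with constants depending only on $K$. We assume no sparsity or incoherence of $\Sigma$ or $\Sigma^{-1}$.

As in directional regression, we use differences of observations. For $i\le m=\lfloor n/2\rfloor$, let $U_i=(X_{2i-1}-X_{2i})/\sqrt2$ and let $W_{ih}$ be the slice indicators of subject $2i-1$. For a $p\times H\bar d$ matrix $\Psi$ with columns $\psi_{h,j}$, define the residual vector $r_i(\Psi)$ by
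$$r_{i,h,1}=W_{ih}-U_i^\top\psi_{h,1},\qquad r_{i,h,j}=\tfrac12W_{ih}U_i^\top\psi_{h,j-1}-U_i^\top\psi_{h,j}\quad(j\ge2).$$
Put $\mathcal R(\Psi)=m^{-1}\sum_iU_ir_i(\Psi)^\top$. Its $k$th row holds the marginal covariances of the $k$th covariate with the residuals.

Let $\eta=1/(36K^3)$ and $\tau=1/(864K^4)$. The firm thresholding map $\mathcal T_\lambda$ (Gao and Bruce, 1997) keeps the direction of each row $y$ and changes its length to $\min\{|y|,(1+\tau)(|y|-\lambda)_+\}$. Starting from $\Psi^0=0$, iterate
$$\Psi^{t+1}=\mathcal T_{\lambda_t}\{\Psi^t+\eta\mathcal R(\Psi^t)\},\qquad \lambda_t=\max\{(1-\tau)^t,\lambda\}.$$
Ndaoud (2020) used decreasing thresholds of this kind in linear regression. Stop after $\lceil\tau^{-1}\log n\rceil$ steps, and define $\widehat{\mathcal A}$ and $\widehat P$ from the last iterate as before. The cost is $O(np\log n)$.

**Theorem 4.1.** *Assume (C1) and (C3). There are $C_0,C_1,C_2$, depending only on $(K,H,\bar d)$, such that for $\lambda=C_0(\log p/n)^{1/2}$ the following hold with probability at least $1-p^{-1}$.*

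*(i) If $n\ge C_1s\log p$, then $|\widehat{\mathcal A}|\le C_1s$ and $\rho\,\|\widehat P-BB^\top\|_F\le C_1(s\log p/n)^{1/2}$.*

*(ii) If $\rho\beta_{\min}\ge C_2(\log p/n)^{1/2}$, then $\widehat{\mathcal A}=\mathcal A$.*

Corollary 3.2 therefore holds for this procedure too, with $C_1\lambda$ replaced by $C_2(\log p/n)^{1/2}$. Neither procedure uses $s$, $\rho$ or the link.

## 5. Examples

Throughout this section $X\sim N(0,I_p)$.

**Example 1 (a pure interaction).** Let $T$ have hazard $2+\operatorname{sign}(z_1\cdots z_d)$ with $d\ge3$, and let $C$ be independent and exponential. At $\omega=(0,I_d)$ the inverse moments of order below $d$ do not vary with the response, so the directional regression matrix is zero. At every $\omega$ the $\gamma_h$ are parallel, however many slices are used. By Theorem 2.3, the censoring indicator alone yields all $d$ directions at almost every $\omega$.

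**Example 2 (full rank matters).** Let $d=2$ and let $B$ have nonzero rows $(2/s)^{1/2}(\cos(\pi k/s),\sin(\pi k/s))$ for $k\le s$. Every vector in the plane is within angle $\pi/(2s)$ of being orthogonal to one of these rows. So if $\Theta$ has rank one, then $\min_{k\in\mathcal A}g_k^\circ=O(s^{-3})$. At full rank the minimum is at least $2\rho^2/s$.

**Example 3 (both $\alpha$ and $A$ must vary).** If the $f_h$ are even and $\alpha=0$, then $\Theta=0$ for every $A$.

If $d=2$, the $f_h$ are radial and $A=I_2$, then reflection in the line through $\alpha$ preserves the model. All $\theta_{h,j}$ are then multiples of $B\alpha$, so $\rho=0$ for every $\alpha$. Yet for $f_1(z)=e^{-|z|^2}$, the matrix $B^\top\Lambda_1B$ is a nonzero multiple of $3I_2-2\alpha\alpha^\top$. Directional regression is thus exhaustive at almost every $\alpha$, and its exhaustiveness does not imply $\rho>0$.

**Example 4 (slicing matters).** Replace $W_h$ by an unbounded response with regression function $f(z)=z_1+z_2z_4+z_3z_4^2$. This is a polynomial with vanishing Hessian determinant, of the kind found by Gordan and Noether (1876), and it has no invariant direction. For each $\omega$, choose $v=(v_1,v_2,v_3,0)^\top$ so that $\partial_vf$ is the second Hermite polynomial of the standardized $z_4$. Then $\partial_vf$ is orthogonal to all affine functions of the index, so all iterates are orthogonal to $BA^{-1}v$. Theorem 2.3 thus fails without boundedness.

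## 6. Appendix: Proofs

We write $\lesssim$ for inequality up to a constant with the dependence allowed in the statement being proved. We use three standard facts (Vershynin, 2018). In each, $c$ is an absolute constant and the bound holds with probability at least $1-2e^{-t}$.

* **(F1)** An average of $m$ independent centred variables of sub-exponential norm at most one is at most $c\{(t/m)^{1/2}+t/m\}$ in absolute value.
* **(F2)** If $k+t\le m$, the second-moment matrix of $m$ independent $N(0,I_k)$ vectors is within $c\{(k+t)/m\}^{1/2}$ of $I_k$ in operator norm.
* **(F3)** A coordinate of a uniform unit vector in $\mathbb R^k$ is at most $c(t/k)^{1/2}$ in absolute value.

**Proof of Proposition 2.1.** The spaces $\bigcap_hV_{f_h}$ decrease as the slicing is refined, so they are eventually constant. Translation along a vector in the limit preserves the law of $(T^o,\delta)$ for almost every $z$. By the product-limit formula, this law determines the laws of $T$ and $C$, and hence $P_z$. The vector is therefore zero. ∎

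**Proof of Proposition 2.2.** If $e\perp\mathcal S$, then $E(W_h\mid X)$ is constant along $e$. Integration by parts along $e$ gives $E\{W_h(e^\top S)\ell(X)\}=E\{W_h\partial_e\ell(X)\}$ for every affine $\ell$. Hence $e^\top\gamma_h=0$ and $e^\top\Lambda_h=0$. Finally, $\Theta=B(B^\top\Theta)$, and the $d$th singular value of $B^\top\Theta$ is $\rho$. ∎

**Preliminaries for Theorem 2.3.** Let $\pi$ be the density of $Z=B^\top X$ and $\pi_\omega$ that of $\omega(Z)$. Then $\pi$ is the convolution of the law of $Z_0=B^\top X_0$ with $N(0,\sigma^2I_d)$. By Jensen's inequality,
$$E\exp\{|Z_0|^2/(dK^2)\}\le2. \tag{6.1}$$
It follows that each derivative of $\pi$ is bounded by a multiple of $e^{-c|z|^2}$, with constants depending only on $(d,\sigma,K)$ and the order.

For a tempered distribution $F$, write $E_\omega F$ for its pairing with the Schwartz function $\pi_\omega$. Derivatives of nonsmooth functions are taken as distributions. If $\varphi_t$ is a smooth curve in $\Omega$ through the identity, with velocity field $\zeta$ at $t=0$, then
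$$\frac{d}{dt}E_{\varphi_t\omega}F\Big|_{t=0}=E_\omega(\zeta\cdot\nabla F). \tag{6.2}$$

Fix a bounded measurable $f$ and define
$$J(\omega)=(a,M),\qquad a=E_\omega\nabla f,\qquad M=E_\omega(z\nabla f^\top).$$
Pair such couples with affine vector fields $\xi(z)=c+Lz$ by $\langle(a,M),\xi\rangle=a^\top c+\operatorname{tr}(LM)$. Then $\langle J(\omega),\xi\rangle=E_\omega(\xi\cdot\nabla f)$.

The map $J$ is real analytic. Indeed, $\pi$ extends to an entire function with $|\pi(x+iy)|\le\pi(x)e^{|y|^2/(2\sigma^2)}$. The integrand of
$$E_\omega f=|\det A|^{-1}\int f(z)\,\pi\{A^{-1}(z-\alpha)\}\,dz$$
is therefore dominated by a Gaussian function on a complex neighbourhood of each $\omega$. So $E_\omega f$ is analytic, and by (6.2) so is $J$.

Call a set of couples *invariant* if it is preserved by the maps
$$(a,M)\mapsto\big(P^\top a,\ P^{-1}(M-ca^\top)P\big)$$
for all vectors $c$ and invertible $P$. These maps preserve the dimension of the span of the rows $a^\top M^j$, $j\ge0$. They also preserve the rank of the $(d+1)\times d$ matrix obtained by stacking $a^\top$ on $M$. They form the coadjoint action of the affine group, studied by Raïs (1978). The following lemma is the classical method of characteristics in this setting.

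**Lemma 6.1.** *Let $U\subset\Omega$ be open, and let $\Phi$ be a polynomial vanishing on an invariant set that contains $J(U)$. Let $\omega_0\in U$, and let $\xi$ be the affine field for which the differential of $\Phi$ at $J(\omega_0)$ is $\langle\cdot,\xi\rangle$. If $\varphi_t$ is the flow of $\xi$, then $J(\varphi_t\omega_0)=J(\omega_0)$ for all real $t$.*

**Proof of Lemma 6.1.** For $\omega\in U$, let $\xi_\omega=c+Lz$ represent the differential of $\Phi$ at $J(\omega)=(a,M)$. For an affine field $\zeta=c'+L'z$, let $J'_\zeta$ be the derivative of $J$ at $\omega$ along the flow of $\zeta$. By (6.2),
$$\langle J'_{\xi_\omega},\zeta\rangle=\langle J'_\zeta,\xi_\omega\rangle+\langle J,[\xi_\omega,\zeta]\rangle,$$
where $[\xi_\omega,\zeta]=L'c-Lc'+(L'L-LL')z$.

The first term on the right is the derivative of $\Phi\circ J$ along $\zeta$, so it is zero. The second equals
$$\big\langle(L'^\top a,\ ML'-L'M-c'a^\top),\ \xi_\omega\big\rangle.$$
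This is the derivative at $t=0$ of $\Phi\big(e^{tL'^\top}a,\ e^{-tL'}(M-tc'a^\top)e^{tL'}\big)$, which vanishes by invariance. Since $\zeta$ is arbitrary, $J'_{\xi_\omega}=0$.

Thus $J$ is constant along the local solution of $\dot\omega_t=\xi_{\omega_t}\circ\omega_t$ started at $\omega_0$. As $\xi_\omega$ depends only on $J(\omega)$, we have $\xi_{\omega_t}=\xi$, and the solution is $\varphi_t\omega_0$. This proves the claim for small $t$. Analyticity extends it to all $t$. ∎

**Proof of Theorem 2.3.** For the fixed bounded function $f$, put
$$V(\omega)=\{v:\ a^\top M^jv=0\text{ for all }j\ge0\}.$$
This space is preserved by $M$ and contains $V_f$. Work on one of the two connected components of $\Omega$. Let $k$ be the largest codimension of $V(\omega)$ there, and let $U$ be the open set where it is attained. By analyticity, $U$ has full measure in the component. We prove that $V(\omega)=V_f$ on $U$. If $k=d$ there is nothing to prove, so assume $k<d$.

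*Step 1: $M$ vanishes on $V(\omega)$ for $\omega\in U$.* Fix $\omega_0\in U$, and let $a,M,V$ be the values there. The rows $a^\top M^i$ with $0\le i<k$ form a basis of the annihilator of $V$. Choose $w_0,\ldots,w_{k-1}$ with $a^\top M^iw_j=I(i=j)$ for $i,j<k$. Given $v\in V$, set $w_k=v$ and
$$\Phi(\tilde a,\tilde M)=\det(\tilde a^\top\tilde M^iw_j)_{0\le i,j\le k}.$$
This polynomial vanishes on the invariant set where the rows $\tilde a^\top\tilde M^i$ span at most $k$ dimensions, and that set contains $J(U)$.

At $(a,M)$ the last column of the matrix is zero. Its cofactors $\kappa_0,\ldots,\kappa_k$ do not depend on $v$, and $\kappa_k=1$. The differential of $\Phi$ in the direction $(a',M')$ is
$$\sum_{i=0}^k\kappa_i\Big\{a'^\top M^iv+\sum_{l<i}a^\top M^lM'M^{i-1-l}v\Big\}.$$
It is represented by the affine field $z\mapsto Q(z)v$, where
$$Q(z)=\sum_{i=0}^k\kappa_i\Big\{M^i+\sum_{l<i}(a^\top M^lz)M^{i-1-l}\Big\}.$$

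The matrix $Q(z)$ maps $V$ into $V$ and is unchanged when $z$ is translated along $V$. Its restriction to $V$ is invertible for almost every $z$. Indeed, $Q=I$ if $k=0$, and otherwise $Q(tw_{k-1})=Q(0)+tI$. In either case the determinant of the restriction is a nonzero polynomial in $z$.

The time-one flow of the field is therefore the shear $\varphi_v(z)=z+Q(z)v$. Lemma 6.1 gives $J(\varphi_v\omega_0)=(a,M)$ for every $v\in V$.

Let $e\in V$. Since $\varphi_v$ commutes with translation along $e$,
$$E_{\omega_0}\{z\,\partial_e(f\circ\varphi_v)\}=E_{\varphi_v\omega_0}\big[\{z-Q(z)v\}\partial_ef\big]=Me. \tag{6.3}$$
For the last equality, each coordinate of $Q(z)v$ is a linear combination of $1$ and the $a^\top M^lz$. These contribute $a^\top e=0$ and $a^\top M^{l+1}e=0$.

Now take $v=R\nu$, where $\nu$ is standard normal in $V$, and average (6.3). With $\bar f_R(z)=Ef\{z+RQ(z)\nu\}$, we obtain
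$$Me=-\int\bar f_R\,\partial_e(z\pi_{\omega_0}).$$
For almost every $z$, the total variation bound for shifted normal laws gives
$$|\bar f_R(z+te)-\bar f_R(z)|\le\|f\|_\infty\,|t|\,\big|\{Q(z)|_V\}^{-1}e\big|/R.$$
Hence any weak-* limit point $\bar f$ of $\bar f_R$ in $L^\infty$, as $R\to\infty$, is invariant along $e$. So $Me=-\int\bar f\,\partial_e(z\pi_{\omega_0})=0$.

*Step 2: $V(\omega)$ is locally constant on $U$.* By Step 1, $V(\omega)$ is the kernel of the matrix obtained by stacking $a^\top$ on $M$. This matrix has constant rank $k$ on $U$, so its kernel and left kernel vary smoothly. We identify the left kernel with
$$N(\omega)=\{\ell(z)=c+b^\top z:\ ca^\top+b^\top M=0\}.$$

We first show that $J$ is constant along the orbit of $\omega$ under the flow of $\ell v$, whenever $v\in V(\omega)$ and $\ell\in N(\omega)$. Put $\ell_0=\ell$ and $u_0=v$. Choose affine functions $\ell_i$ and vectors $u_j$ with $\langle J(\omega),\ell_iu_j\rangle=I(i=j)$ for $1\le i,j\le k$. The polynomial $\det(\langle\cdot,\ell_iu_j\rangle)_{0\le i,j\le k}$ vanishes on the invariant set where the stacked matrix has rank at most $k$. Its differential at $J(\omega)$ is $\langle\cdot,\ell v\rangle$, so Lemma 6.1 applies.

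Let $\omega_t$ be a smooth curve in $U$, and let $v_t\in V(\omega_t)$ be smooth with $v=v_0\ne0$. Write $a,M,V$ for the values at $t=0$, and use a dot for derivatives there. We claim that $\dot v\in V$.

There is an $\ell=c+b^\top z\in N(\omega_0)$ with $b^\top v=1$. To find it, take any $b_1$ with $b_1^\top v=1$. The row $b_1^\top M$ annihilates $V$, so it equals a finite sum $\sum_{i\ge0}c_ia^\top M^i$. Then $c=-c_0$ and $b^\top=b_1^\top-\sum_{i\ge1}c_ia^\top M^{i-1}$ work.

Rescaling $v_t$ changes $\dot v$ only by a multiple of $v$, so we may assume $b^\top v_t=1$. Then $b^\top\dot v=0$. Extend $\ell$ smoothly to $\ell_t\in N(\omega_t)$ with $\partial_{v_t}\ell_t=1$. The flow of $\ell_tv_t$ at time $\log R$ is the dilation
$$\varphi_{R,t}(z)=z+(R-1)\ell_t(z)v_t .$$
Hence $J(\varphi_{R,t}\omega_t)=J(\omega_t)$ for all $R\ge1$.

Let $\chi(z)$ be $1$ or one of the $a^\top M^lz$, and put $f_R=(\chi f)\circ\varphi_{R,0}$. Since $\chi$ is constant along $v$, we have $|f_R|\le\|f\|_\infty|\chi|$ and $\partial_vf_R=R(\chi\partial_vf)\circ\varphi_{R,0}$. Therefore
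$$\langle J(\omega_t),\chi v\rangle=R^{-1}E_{\varphi_{R,0}^{-1}\varphi_{R,t}\omega_t}(\partial_vf_R). \tag{6.4}$$

Let $\zeta$ be the velocity of $\omega_t\omega_0^{-1}$ at $t=0$. The linear part of $\varphi_{R,0}$ multiplies $v$ by $R$ and fixes $\dot v$. So the curve $\varphi_{R,0}^{-1}\varphi_{R,t}\omega_t\omega_0^{-1}$ has velocity
$$\zeta+(1-R^{-1})\dot\ell\,v+(R-1)\ell\,\dot v .$$
Differentiate (6.4) at $t=0$. On the left use $\langle J(\omega_t),\chi v_t\rangle=0$, and on the right use (6.2). By the bound on $f_R$ and integration by parts, $E_{\omega_0}$ of any fixed polynomial times any fixed derivative of $f_R$ is bounded in $R$. We get
$$-\langle J(\omega_0),\chi\dot v\rangle=E_{\omega_0}(\ell\,\partial_{\dot v}\partial_vf_R)+O(R^{-1}).$$

Now $\ell\,\partial_vf_R=R\,\partial f_R/\partial R$ and $\partial_{\dot v}\ell=0$. The right side is thus $Rq'(R)+O(R^{-1})$, where $q(R)=E_{\omega_0}(\partial_{\dot v}f_R)$ is bounded. If the left side were nonzero, $|q(R)|$ would grow like $\log R$. Hence $\langle J(\omega_0),\chi\dot v\rangle=0$ for each $\chi$. This says that $a^\top M^j\dot v=0$ for all $j\ge0$, which proves the claim.

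Let $\Pi$ be the orthogonal projection on $V(\omega)$. Applying the claim to the sections $\Pi e$ gives $\dot\Pi=\Pi\dot\Pi$. By symmetry $\dot\Pi=\Pi\dot\Pi\Pi$, and differentiating $\Pi^2=\Pi$ shows that this is zero.

*Step 3: $V(\omega)=V_f$ on $U$.* Let $v\in V(\omega_0)$ with $\omega_0=(\alpha_0,A_0)\in U$. By Step 2, $E_\omega\partial_vf=0$ near $\omega_0$, and hence on the whole component. Taking $\omega=(\alpha,tA_0)$ shows that $\alpha\mapsto Ef(\alpha+tA_0Z)$ is constant along $v$ for each $t>0$. As $t\downarrow0$, these functions converge to $f$ locally in $L^1$. So $v\in V_f$.

*Step 4: conclusion.* Take $f=f_h$. The vector $E(B^\top S\mid Z)=E(B^\top X_1\mid Z)/\sigma$ is the score of $Z$. Integration by parts gives
$$B^\top\gamma_h=A^\top a,\qquad B^\top\Lambda_hB=A^\top(M-\alpha a^\top)^\top A^{-\top}. \tag{6.5}$$
Subtracting $\alpha a^\top$ from $M$ does not change the span of the rows $a^\top M^j$. By the Cayley–Hamilton theorem and Step 3, the vectors $B^\top\theta_{h,j}$ with $j\le d$ therefore span $A^\top V_{f_h}^\perp$ for almost every $\omega$. By (D2) these spaces together span $\mathbb R^d$. Finally, $\rho$ is continuous, so its zero set is closed. ∎

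**Proof of Theorem 2.4.** Let $\Delta=\det(B^\top\Theta\Theta^\top B)$. The columns of $\Theta$ have bounded norm, so $\Delta\lesssim\rho^2$. By (6.5), $\Delta$ depends only on $\omega$, on $(f_h)$ and on the law of $Z_0$.

The laws satisfying (6.1) form a weakly compact set. The class $\mathcal F_\iota$ is weak-* compact, since its defining inequalities pass to weak-* limits by dominated convergence.

Every $\omega$-derivative of an entry in (6.5) is the integral of $f_h$ against a kernel. By the Gaussian bounds following (6.1), this kernel is continuous in $L^1$ as a function of $\omega$ and the law of $Z_0$. Hence every $\omega$-derivative of $\Delta$ is jointly continuous in all three arguments.

Fix a triple with $\omega\in\Omega_0$. The proof of Theorem 2.3 used only (6.1) and the normal component of $Z$. So the analytic function $\omega\mapsto\Delta$ vanishes on no open set, and some directional derivative, of order $r\ge0$ say, is nonzero at the given point. It is bounded away from zero on a product neighbourhood whose $\omega$-factor is a ball.

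If $r=0$, small sublevel sets of $\Delta$ miss this ball. If $r\ge1$, we use the following estimate (Carbery, Christ and Wright, 1999): when $|q^{(r)}|\ge c$ on an interval, the set $\{|q|\le t\}$ has measure at most $C_r(t/c)^{1/r}$. By Fubini's theorem, the part of the ball where $\rho\le t$ has measure $O(t^{2/r})$, uniformly over the neighbourhood. Finitely many such neighbourhoods cover the compact set of triples. ∎

**Proof of Theorem 3.1.** Let $L\ge1$ bound all $|\gamma_h|$ and $\|\Lambda_h\|$. By the Cauchy–Schwarz inequality, $L$ may be chosen to depend only on $(\sigma,K)$. Put $\hat\theta_{h,0}=0$, $\bar\theta_{h,1}=\gamma_h$ and $\bar\theta_{h,j}=\Lambda_h\hat\theta_{h,j-1}$ for $j\ge2$. By Proposition 2.2, every $\bar\theta_{h,j}$ lies in $\mathcal S$.

Given the earlier parts of the sample, each coordinate of $\tilde\theta_{h,j}$ is an average of variables of sub-exponential norm $\lesssim\max(1,|\hat\theta_{h,j-1}|)$. By (F1), (C2) and a union bound, with probability at least $1-p^{-1}$,
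$$\|\tilde\theta_{h,j}-\bar\theta_{h,j}\|_\infty\le C'\max(1,|\hat\theta_{h,j-1}|)\{(\log p/n)^{1/2}+\varepsilon\}$$
for all $h$ and $j$.

Take $C_0=2C'(2L)^{\bar d}$. If $|\hat\theta_{h,j-1}|\le(2L)^{j-1}$, the right side is at most $\lambda/2$. Each entry of $\hat\theta_{h,j}$ is then at most twice the corresponding entry of $\bar\theta_{h,j}$ in absolute value, so $|\hat\theta_{h,j}|\le(2L)^j$. By induction this holds for all $j$. In particular, $\widehat{\mathcal A}\subseteq\mathcal A$.

Also $|\hat\theta_{h,j}-\bar\theta_{h,j}|\le\frac32s^{1/2}\lambda$ and $|\bar\theta_{h,j+1}-\theta_{h,j+1}|\le L|\hat\theta_{h,j}-\theta_{h,j}|$. Extend $\Theta$ to all $j\le\bar d$, which does not decrease its $d$th singular value. Then
$$\|\widehat\Theta-\Theta\|_F+\|\bar\Theta-\Theta\|_F\lesssim s^{1/2}\lambda .$$
Since $\widehat P\widehat\Theta$ is a best rank-$d$ approximation of $\widehat\Theta$,
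$$2^{-1/2}\rho\,\|\widehat P-BB^\top\|_F\le\|(I-\widehat P)\Theta\|_F\le2\|\widehat\Theta-\Theta\|_F. \tag{6.6}$$
This proves (i).

The columns of $\bar\Theta-\Theta$ lie in $\mathcal S$, so the $k$th row of $\bar\Theta$ has norm at least $\beta_k(\rho-\|\bar\Theta-\Theta\|_F)$. Under the hypothesis of (ii), (2.2) gives $\rho\ge C_1\lambda(s/d)^{1/2}$. For large $C_1$ and $k\in\mathcal A$, the row norm is thus at least $\beta_k\rho/2>\frac32\lambda(H\bar d)^{1/2}$. Some entry of the row exceeds $\frac32\lambda$ in absolute value, and so $k\in\widehat{\mathcal A}$. ∎

**Proof of Proposition 3.3.** Let $B_0=(e_1,\ldots,e_d)$ consist of coordinate vectors. For $k>d$, obtain $B_k$ by replacing the first column with $(1-b^2)^{1/2}e_1+be_k$. Then $\|B_k-B_0\|_F^2\le2b^2$, so the laws of the samples satisfy $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le2K_1\|A\|^2nb^2$. Some $k>d$ has $\mathbb P_0(k\in\widehat{\mathcal A})\le p^{1/2}/(p-d)$. The data processing inequality gives
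$$\mathbb P_k(k\in\widehat{\mathcal A})\log\{1/\mathbb P_0(k\in\widehat{\mathcal A})\}\le\mathrm{KL}(\mathbb P_k\|\mathbb P_0)+\log2,$$
and the result follows. ∎

**Proof of Theorem 4.1.** Subscripts on matrices denote rows. Since $\rho\lesssim1$, (2.2) shows that the hypothesis of (ii) implies that of (i) when $C_2$ is large. So assume $n\ge C_1s\log p$.

*The population solution.* We have $\Sigma^{-1}E(W_{ih}U_i)=\gamma_h/\sqrt2$ and $\Sigma^{-1}E(W_{ih}U_iU_i^\top)=p_hI+\Lambda_h/2$. Hence $E\mathcal R(\Psi^*)=0$ for
$$\psi^*_{h,j}=2^{-1/2}(p_hI/2+\Lambda_h/4)^{j-1}\gamma_h\in\mathcal S.$$
The columns of $\Theta$ are linear combinations of those of $\Psi^*$ with bounded coefficients. The $d$th singular value $\rho^*$ of $\Psi^*$ therefore satisfies $\rho\lesssim\rho^*$.

Write $r_i(\Psi)=w_i-(I-N_i)\Psi^\top U_i$, where $|w_i|=1$ and $\|N_i\|\le1/2$. The identity $\langle\Psi^*,E\mathcal R(\Psi^*)\rangle=0$ gives
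$$\tfrac12E|\Psi^{*\top}U_i|^2\le E|\Psi^{*\top}U_i|.$$
Thus $E|\Psi^{*\top}U_i|^2\le4$ and $\|\Psi^*\|_F\le2K^{1/2}$.

*Concentration.* Choose $C_0$ and then $C_1$ large. The following hold together with probability at least $1-(2p)^{-1}$.

* **(a)** All principal submatrices of $m^{-1}\sum_iU_iU_i^\top$ of order at most $s^*=(32\tau^{-2}+2)s$ have eigenvalues in $[1/(2K),2K]$.
* **(b)** $\eta\max_k|\mathcal R(\Psi^*)_k|\le\lambda/2$.
* **(c)** $\|\mathcal R(\Psi^*)_{\mathcal A}\|_F\lesssim\{(s+\log p)/n\}^{1/2}$.

Here (a) follows from (F2) and (b) from (F1), each with a union bound. For (c), apply (F1) over a $1/2$-net, of size at most $5^{sH\bar d}$, of the unit sphere of matrices supported on $\mathcal A$.

Let $\mathcal L\Delta=\mathcal R(0)-\mathcal R(\Delta)$ and $G(\Psi)=\Psi+\eta\mathcal R(\Psi)$. If $\Delta$ is supported on a set $\mathcal I$ of at most $s^*$ rows, (a) gives
$$\langle\Delta,\mathcal L\Delta\rangle\ge\|\Delta\|_F^2/(4K),\qquad\|(\mathcal L\Delta)_{\mathcal I}\|_F\le3K\|\Delta\|_F .$$
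Since $1-\eta/(2K)+9K^2\eta^2=1-6\tau$, any $\Psi,\Psi'$ supported on $\mathcal I$ satisfy
$$\|\{G(\Psi)-G(\Psi')\}_{\mathcal I}\|_F\le(1-3\tau)\|\Psi-\Psi'\|_F. \tag{6.7}$$
The map $\mathcal T_\lambda$ is $(1+\tau)$-Lipschitz and moves each row by at most $\lambda$. It removes rows of length at most $\lambda$ and fixes those of length at least $(1+\tau^{-1})\lambda$.

*Part (i).* We show by induction that $\Psi^t$ has at most $16\tau^{-2}s$ nonzero rows outside $\mathcal A$, and that
$$\|\Psi^t-\Psi^*\|_F\le2\tau^{-1}s^{1/2}\lambda_t .$$
Both statements hold at $t=0$. Assume them at $t$.

By (b), each $k\notin\mathcal A$ with $\Psi^{t+1}_k\ne0$ has $|G(\Psi^t)_k-G(\Psi^*)_k|>\lambda_t/2$. Suppose there were more than $16\tau^{-2}s$ such rows. Form $\mathcal I$ from $\lfloor16\tau^{-2}s\rfloor+1$ of them, together with $\mathcal A$ and the support of $\Psi^t$. Then $|\mathcal I|\le s^*$, and (6.7) is contradicted.

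By (b) again, $\mathcal T_{\lambda_t}G(\Psi^*)$ is supported on $\mathcal A$ and lies within $\frac32s^{1/2}\lambda_t$ of $\Psi^*$. Apply (6.7) on the union of $\mathcal A$ and the supports of $\Psi^t$ and $\Psi^{t+1}$. This gives
$$\|\Psi^{t+1}-\Psi^*\|_F\le(1-2\tau)\,2\tau^{-1}s^{1/2}\lambda_t+\tfrac32s^{1/2}\lambda_t\le2\tau^{-1}s^{1/2}\lambda_{t+1},$$
which completes the induction. We have $\lambda_t=\lambda$ for $t\ge t_1=\lceil(2\tau)^{-1}\log n\rceil$, and (i) follows as in (6.6).

*The oracle solution.* Let $\Psi^o$ be the matrix supported on $\mathcal A$ with $\mathcal R(\Psi^o)_{\mathcal A}=0$. It exists uniquely almost surely, because $\langle\Delta,\mathcal L\Delta\rangle\ge(2m)^{-1}\sum_i|\Delta^\top U_i|^2$ and $m\ge s$. By (a) and (c),
$$\|\Psi^o-\Psi^*\|_F\lesssim\{(s+\log p)/n\}^{1/2}. \tag{6.8}$$
The identity $\langle\Psi^o,\mathcal R(\Psi^o)\rangle=0$ gives $m^{-1}\sum_i|\Psi^{o\top}U_i|^2\le4$, and hence $m^{-1}\sum_i|r_i(\Psi^o)|^2\le16$.

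For $k\notin\mathcal A$, write $U_{ik}$ as a linear function of $U_{i\mathcal A}$ plus a normal error. The error has variance at most $K$ and is independent of all $U_{i\mathcal A}$ and $W_{ih}$. The linear part contributes nothing to $\mathcal R(\Psi^o)_k$, by the definition of $\Psi^o$. So this row is conditionally a centred normal vector with total variance at most $16K/m$. With probability at least $1-(4p)^{-1}$,
$$\eta\max_k|\mathcal R(\Psi^o)_k|\le\lambda/2. \tag{6.9}$$

For the rows in $\mathcal A$, let $F=\Sigma_{\mathcal A\mathcal A}^{1/2}$ and $\Xi=F(\Psi^o-\Psi^*)_{\mathcal A}$. Let $\Pi$ be the projection on the column space of $FB_{\mathcal A}$, and let $O$ be an orthogonal matrix fixing this space pointwise. Replacing each $F^{-1}U_{i\mathcal A}$ by $OF^{-1}U_{i\mathcal A}$ preserves its joint law with the slice indicators, and it changes $\Xi$ into $O\Xi$. So each column of $(I-\Pi)\Xi$ is spherically distributed in a space of dimension $s-d$.

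If $s>d$, then (F3) and (6.8) show that, outside an event of probability $(4p)^{-1}$, every row of $F^{-1}(I-\Pi)\Xi$ has norm
$$\lesssim\Big\{\frac{s+\log p}{n}\min\Big(1,\frac{\log p}{s-d}\Big)\Big\}^{1/2}\lesssim\Big(\frac{\log p}n\Big)^{1/2}.$$
If $s=d$, these rows are zero. The columns of $F^{-1}\Pi\Xi$ lie in the column space of $B_{\mathcal A}$, so its $k$th row has norm at most $\beta_kK^{1/2}\|\Xi\|_F$. Therefore, for $k\in\mathcal A$,
$$|\Psi^o_k|\ge\beta_k\{\rho^*-C'(s\log p/n)^{1/2}\}-C'(\log p/n)^{1/2}.$$
By (2.2), the hypothesis of (ii) with $C_2$ large makes this at least $(1+\tau^{-1})\lambda$. Together with (6.9), this shows that $\Psi^o=\mathcal T_\lambda G(\Psi^o)$.

*Part (ii).* For $t\ge t_1$, (6.7) now gives
$$\|\Psi^{t+1}-\Psi^o\|_F\le(1-2\tau)\|\Psi^t-\Psi^o\|_F .$$
At $t_1$ the distance is $\lesssim s^{1/2}\lambda$, hence at most $n^{1/2}\lambda/2$ when $C_1$ is large. After $\lceil(4\tau)^{-1}\log n\rceil$ further steps it is at most $\lambda/2$.

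From then on, (6.7) and (6.9) imply that the rows of $G(\Psi^t)$ have length at most $\lambda$ outside $\mathcal A$ and greater than $\lambda$ in $\mathcal A$. All later iterates, including the last, have support exactly $\mathcal A$. ∎
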